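\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{{\sf E}}
\def\Var{{\sf Var}}
\def\prob{{\sf Prob}}
\def\eps{\varepsilon}

\begin{document}

\title{Frequency Moments and Higher Correlations\\ for Signed Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The protocols of Kannan, Vempala and Woodruff for higher-order correlations require
non-negative data. We study the cost of dropping this requirement. There are $s$ servers
holding signed data with $n$ columns. For fixed $k$ and $p>2$, they must estimate, to small
constant relative error, the $p$-th absolute moment of the $k$-wise correlations among the
columns, repeated columns included. For constant $s\ge2$, polylogarithmic communication
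suffices if and only if $k$ and $p$ are both even integers. For even $k$ and odd $p$, suppose
that each column co-occurs with at most $\Delta$ columns and that $n$ is at least a fixed
polynomial in $s$ and $\Delta$. Up to factors polylogarithmic in $n$, the communication
complexity is then $s^{p-1}\Delta^{k/(4p)}$ once $s$ exceeds a constant times
$\log\log\Delta$, and it is $\Delta^{k(p-2)/(4p^2)}$ for two servers. The main step is a lower
bound for frequency moments of signed vectors with bounded cancellation, a problem that
is polynomially harder for four servers than for two.
\end{abstract}

\section{Introduction}

Kannan, Vempala and Woodruff \cite{KVW14} studied two kinds of statistics of data spread over
$s$ servers. Their algorithm for Principal Component Analysis accepts entries of either sign.
Their algorithms for frequency moments and higher-order correlations accept only non-negative
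entries, and in exchange use a number of words that does not grow with the dimension $n$. The
reason for the restriction is that the $p$-th moment of a sum of two signed vectors needs
$\Omega(n^{1-2/p})$ bits when $p>2$ \cite{BJKS04}. The nearly optimal protocols found later by
Esfandiari et al.\ \cite{EKMWZ24}, which also cover higher-order correlations, keep the
restriction.

Correlations, however, are usually computed from centered data, which has both signs. The
obstacle above also does not apply directly to them. The local matrices of pairwise correlations
are positive semidefinite, and this limits how much they can cancel. We therefore consider two
problems: (1) frequency moments of signed vectors with bounded cancellation, and (2)
higher-order correlations of signed data.

For a vector or tensor $a$, let $F_p(a)=\|a\|_p^p$ be the sum of the $p$-th powers of the
absolute values of its entries. In the first problem, server $t$ holds $a_t\in\mathbb Z^n$
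and the goal is to estimate $F_p(a_1+\cdots+a_s)$. The input has \emph{cancellation at most
$\alpha$} if
\begin{equation}\label{cancel}
\sum_{t=1}^sF_p(a_t)\le\alpha\,F_p\Big(\sum_{t=1}^sa_t\Big).
\end{equation}
Non-negative inputs satisfy this with $\alpha=1$. The parameter $c_{f,s}$ of \cite{KVW14} is
the constant in the opposite inequality. Condition (\ref{cancel}) is a distributed analogue of
the bounded-deletion condition of Jayaram and Woodruff \cite{JW18}.

In the second problem, server $t$ holds a multiset $W_t$ of vectors in $\mathbb Z^n$, which we
view as rows of a data matrix. The goal is to estimate
\[
M_{k,p}=\sum_{j_1,\ldots,j_k\in[n]}\Big|\sum_{t=1}^s\sum_{v\in W_t}v_{j_1}v_{j_2}\cdots v_{j_k}\Big|^p .
\]
For $k=2$ this is the entrywise $p$-th moment of the Gram matrix of the columns. It is the
generalized moment $M(f,g,k)$ of \cite{KVW14} with $f(x)=|x|^p$ and $g$ the product, with one
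change: we allow repeated indices. The change is needed. If only distinct indices are counted,
then the vectors $(\pm1,1,\ldots,1)$, placed on disjoint sets of $k$ columns, encode the $p$-th
moment of an arbitrary signed vector.

Two columns, possibly equal, \emph{co-occur} if some data vector is non-zero in both. The data
has \emph{degree at most $\Delta$} if every column co-occurs with at most $\Delta$ columns.
Taking $\Delta=n$ imposes no restriction.

\paragraph{Model.}
We use the coordinator model. Each server exchanges messages with a Central Processor (CP), the
messages sent so far determine who speaks next, and the CP produces the output. Protocols use
public coins and must succeed with probability $2/3$ on each legal input. The cost is the
worst-case total communication. The parameters $\alpha$ and $\Delta$ are known to everyone.
The entries, the number of data vectors, $s$ and $1/\eps$ are polynomially bounded in $n$, and a
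word has $O(\log n)$ bits. The real number $p>2$ and the integer $k\ge1$ are fixed, and
constants may depend on them. Logarithms are to base $2$, and $\log\log$ is taken to be at least
$1$. A tilde hides factors polylogarithmic in $n$. The lower bounds allow any number of rounds.

\paragraph{Our Results}
\paragraph{Frequency moments with cancellation.}
We start with two protocols, which serve as the benchmark for the lower bound.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$ and $\alpha\ge1$. On inputs with cancellation at most $\alpha$, the moment
$F_p(\sum_ta_t)$ can be estimated to relative error $\eps$ with
$O(s^{p-1}\alpha\,\eps^{-2}\log n)$ words in $O(1)$ rounds. For $s=2$ it can also be estimated
with $\tilde O(\alpha^{1-2/p}\eps^{-2})$ bits, in $O(\log n)$ rounds.
\end{theorem}

Our main technical result is that the saving available to two servers disappears quickly as
servers are added.

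\begin{theorem}\label{thm:lower}
Let $s\ge2$, $\alpha\ge2$ and $n\ge s^p\alpha^{p/(p-2)}$. For every integer $1\le h\le s/2$,
estimating $F_p(\sum_ta_t)$ to relative error $1/10$ on inputs with cancellation at most
$\alpha$ requires
\[
\Omega\big(s^{p-1}\alpha^{1-(2/p)^h}/h^{p+2}\big)
\]
bits. In particular, it requires $\Omega(s^{p-1}\alpha/(\log\log\alpha)^{p+2})$ bits when $s$
is at least a sufficiently large constant times $\log\log\alpha$.
\end{theorem}

For constant $\eps$, both bounds of Theorem \ref{thm:upper} are thus optimal up to logarithmic
factors in these ranges. The condition on $n$ says exactly that $s^{p-1}\alpha\le sn^{1-2/p}$.
For smaller $n$, linear sketches of total size $\tilde O(sn^{1-2/p})$ take over \cite{IW05,AKO11}.

For non-negative vectors the complexity is $\tilde\Theta(s^{p-1}/\eps^2)$ in large dimension
\cite{WZ12,EKMWZ24,HXZW25}; see \cite{WXZ26} for $1<p<2$. The standard reductions from
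multi-party disjointness and from the two-party gap-$\ell_\infty$ problem
\cite{BJKS04,Gro09,Jay09} give $\Omega(s^{p-1}+\alpha^{1-2/p})$ for our problem, and we know of no
stronger earlier bound for constant $\eps$. Splitting the servers into two coalitions cannot
improve the exponent of $\alpha$. Merging servers multiplies the cancellation by at most $s^{p-1}$,
after which the two-server protocol applies. Theorem \ref{thm:lower} gives
$\Omega(\alpha^{1-4/p^2})$ already for four servers. Its proof uses the Hellinger distance
tools of \cite{BJKS04,Jay09}. The new part is a nested sequence of coalitions, each with its own
conditioning, and a way to carry an information bound from one coalition to the next.

\paragraph{Higher-order correlations.}
Let $\beta\in[0,1]$ be the distance from $p$ to the nearest even integer.

\begin{theorem}\label{thm:corr}
Let $k$ be even and $s,\Delta\ge2$, and consider signed data of degree at most $\Delta$.
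\begin{enumerate}
\item[(a)] For $0<\eps\le1/2$, the moment $M_{k,p}$ can be estimated to relative error $\eps$ in
$O(1)$ rounds with $O(s^{p-1}\Delta^{k\beta(2-\beta)/(4p)}\eps^{-2}\log n)$ words.
\item[(b)] If $n\ge s^p\Delta^{1+k\beta/(4(p-2))}$, then for every integer $1\le h\le s/2$,
estimating $M_{k,p}$ to relative error $1/10$ requires
$\Omega\big(s^{p-1}\Delta^{(1-(2/p)^h)k\beta/(4p)}/h^{p+2}\big)$ bits.
\end{enumerate}
\end{theorem}

Since $\beta(2-\beta)=\beta$ for $\beta\in\{0,1\}$, the exponents of $\Delta$ meet at every integer
$p$ as $h$ grows.

\begin{corollary}\label{cor}
Consider estimating $M_{k,p}$ on signed data to relative error $1/10$.
\begin{enumerate}
\item[(a)] For constant $s\ge2$ and unrestricted degree, $O(\log n)$ words suffice if $k$ and
$p$ are both even integers. For all other $k\ge1$ and $p>2$, $n^{\Omega(1)}$ bits are required.
\item[(b)] Let $k$ be even and $p\ge3$ an odd integer. For data of degree at most $\Delta$, where
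$\Delta\ge2$ and $n\ge s^p\Delta^{1+k/(4(p-2))}$, the communication complexity is
\[
\tilde\Theta\big(\Delta^{k(p-2)/(4p^2)}\big)\ \text{ if }s=2,\qquad
\tilde\Theta\big(s^{p-1}\Delta^{k/(4p)}\big)\ \text{ if }s\ge C_0\log\log\Delta,
\]
for a constant $C_0$ depending on $k$ and $p$.
\end{enumerate}
\end{corollary}

For example, the fourth moment of pairwise correlations costs $\tilde O(s^3)$ bits on all signed
data. In the ranges above, the third moment costs $\tilde\Theta(s^2\Delta^{1/6})$ bits with many
servers and $\tilde\Theta(\Delta^{1/18})$ bits with two. For $0<p\le2$, stable sketches
\cite{Ind06} handle signed data directly.

The even integers enter for the same reason as in the Hardy--Littlewood majorant problem
\cite{HL35}. Changing the signs of non-negative Fourier coefficients cannot increase the $L_p$
norm when $p$ is even, but can increase it polynomially for every other $p>2$ \cite{GR04,MS09}.
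Our two bounds on the cancellation of correlations are adapted from that literature. Lemma
\ref{lem:majorant} is a matrix form of the interpolation argument in \cite[Proposition 5]{GR04}.
Lemma \ref{lem:gadget} builds on the finite field cone of Mockenhaupt and Tao
\cite[Proposition 7.1]{MT04}. A similar split between even and other exponents is known for
Schatten norms in streams \cite{LW16}.

We do not determine the optimal dependence on $\eps$, the exact exponent for non-integer $p$, or
the exact exponent for a fixed $s\ge3$. A polynomial gap in $n$ also remains when the degree is
unrestricted. For $k=2$, $p=3$ and $s=\lceil C_0\log\log n\rceil$, our bounds are
$\tilde\Omega(n^{1/9})$ and $\tilde O(n^{1/6})$.

\section{Frequency Moments with Cancellation}

\subsection{Upper bound for frequency moments}

Write $\bar a_i=\sum_ta_{ti}$, $F=\sum_i|\bar a_i|^p$ and $B=\sum_tF_p(a_t)$. Then
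$B/\alpha\le F\le s^{p-1}B$. We may assume $\alpha\le n$, since otherwise linear sketches, or
sending the whole input, can replace the many-server protocol below. The protocol uses random
thresholds as in precision sampling \cite{AKO11}. It discards small local entries and samples the
others by their squares, as in \cite{HXZW25}. Here $c$ is a small constant, and $L=O(\log n)$ and
$m=O(1/\eps^2)$ have large enough constants.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\medskip
{\sc SignedMoment($\alpha,\eps$)}
\begin{enumerate}
\item The CP learns $B$ to within a factor $2$ and outputs $0$ if $B=0$. Otherwise it announces a
number $R$ between $c\eps^2B/(2\alpha)$ and $c\eps^2B/\alpha$.
\item Let $\tau_i=(R\xi_i)^{1/p}$, where the $\xi_i$ are public, independent and uniform in $(0,1]$.
\item For each $i$ with $|a_{ti}|\ge\tau_i/(8s)$, server $t$ sends $(i,a_{ti})$ independently with
probability $\lambda_{ti}=\min\{1,Ls\,a_{ti}^2/\tau_i^2\}$. The CP lets $\hat a_i$ be the sum of
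$a_{ti}/\lambda_{ti}$ over the pairs received with index $i$.
\item The CP forms $S=\{i:|\hat a_i|\ge3\tau_i/4\}$, $\hat w_i=\max\{|\hat a_i|^p,R\}$ and
$\hat W=\sum_{i\in S}\hat w_i$. It outputs $0$ if $S$ is empty. Otherwise it draws $m$ independent
indices from $S$ with probabilities $\hat w_i/\hat W$, and learns their $\bar a_i$ from the servers.
\item With $w_i=\max\{|\bar a_i|^p,R\}$, the CP outputs the average of
$\hat W(w_i/\hat w_i){\bf 1}[|\bar a_i|\ge\tau_i]$ over the $m$ indices.
\end{enumerate}
}}
\end{center}

\begin{lemma}\label{lem:finish}
Fix any $R>0$. Suppose that with probability at least $0.95$ the CP holds numbers $\hat a_i$ with
$|\hat a_i-\bar a_i|\le\tau_i/4$ for all $i$. Then with probability at least $0.9$, Steps 4 and 5
output $F\pm O(\sqrt{RF}+F/\sqrt m)$. They use $O(sm)$ words.
\end{lemma}

\begin{proof}
Let $Z=\sum_iw_i{\bf 1}[|\bar a_i|\ge\tau_i]$ and $Z'=\sum_iw_i{\bf 1}[|\bar a_i|\ge\tau_i/2]$.
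Since $\prob(|\bar a_i|\ge\tau_i)=|\bar a_i|^p/w_i$, we have $\E Z=F$ and $\Var(Z)\le RF$. Similarly
$\E Z'\le2^pF$. So with probability at least $0.98$, both $|Z-F|\le10\sqrt{RF}$ and
$Z'\le100\cdot2^pF$.

When the $\hat a_i$ are accurate, $S$ contains every $i$ with $|\bar a_i|\ge\tau_i$. Every $i\in S$ has
$|\bar a_i|\ge\tau_i/2$, and hence $2^{-p}\le\hat w_i/w_i\le2^p$. Each term averaged in Step 5 then has
mean $Z$ and lies in $[0,4^pZ']$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use twice that for every $b\ge0$,
\begin{equation}\label{tau}
\E\big(\tau_i^{-2}{\bf 1}[\tau_i\le b]\big)\le\int_0^{b^p/R}(R\xi)^{-2/p}\,d\xi
=\frac p{p-2}\cdot\frac{b^{p-2}}R .
\end{equation}

Fix the thresholds and an index $i$. The entries discarded in Step 3 contribute at most $\tau_i/8$
to $|\bar a_i|$. An entry with $\lambda_{ti}<1$ contributes to $\hat a_i$ a random variable of mean
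$a_{ti}$, variance at most $\tau_i^2/(Ls)$ and absolute value at most $8\tau_i/L$. By Bernstein's
inequality, $|\hat a_i-\bar a_i|\le\tau_i/4$ except with probability $2e^{-\Omega(L)}$. After a union
bound Lemma \ref{lem:finish} applies, and the error is at most $\eps F$ because $R\le c\eps^2F$.
By (\ref{tau}), the expected number of pairs sent in Step 3 is at most
\[
\sum_{t,i}Ls\,a_{ti}^2\cdot\frac p{p-2}\cdot\frac{(8s|a_{ti}|)^{p-2}}R
=O(Ls^{p-1}B/R)=O(s^{p-1}\alpha\,\eps^{-2}\log n).
\]
For a worst-case bound, the servers first report how many pairs they have, and the CP aborts if the
total exceeds $100$ times this bound.

Now let $s=2$, with any $\alpha\ge1$. Suppose first that we have a guess $\Gamma\ge F/4$, and define
the thresholds with $R=c\eps^2\Gamma$. Let $\phi(x)={\rm sign}(x)\max\{|x|-1/16,0\}$ and
$x_i=\phi(a_{1i}/\tau_i)+\phi(a_{2i}/\tau_i)$. Then $|x_i-\bar a_i/\tau_i|\le1/8$. Put
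$b_i=\max\{|a_{1i}|,|a_{2i}|\}$. Since $\phi$ is odd and $1$-Lipschitz,
$|x_i|\le(|\bar a_i|/\tau_i){\bf 1}[\tau_i\le16b_i]$. By (\ref{tau}) and H\"older's inequality,
\[
\E\|x\|_2^2=O\Big(\sum_i\bar a_i^2b_i^{p-2}/R\Big)=O(F^{2/p}B^{1-2/p}/R)=O(\alpha^{1-2/p}/\eps^2).
\]
CountSketch \cite{CCF04} is a linear sketch with $O(w\log n)$ counters. With probability $0.99$ it
estimates every $x_i$ to within $\|x\|_2/\sqrt w$, as a median of signed counters. The servers sketch
their summands of $x$ with $w=O(\alpha^{1-2/p}/\eps^2)$ and round each counter to within $1/32$. With
probability $0.99$ all $\xi_i\ge1/(100n)$, and then each counter fits in $O(1)$ words. By Markov's
inequality, with probability at least $0.95$ the CP learns every $x_i$ to within $1/8$, and so every
$\bar a_i$ to within $\tau_i/4$. Lemma \ref{lem:finish} then gives $F\pm\eps\Gamma$.

To find a guess, start with $\Gamma\in[2^{p-1}B,2^pB]$ and halve $\Gamma$ until the estimate is at least
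$3\Gamma/2$. If we continue then $F<2\Gamma$, so the next guess is valid. When we stop, $F\ge\Gamma$, so
the error is at most $\eps F$. As $F\ge1$ whenever $B>0$, there are $O(\log n)$ guesses. Taking the
median of $O(\log n)$ parallel runs for each guess makes all of them succeed.
\end{proof}

\subsection{Lower bound for frequency moments}

Both of our lower bounds come from the following gap problem. Server $t$ holds row $t$ of an
$s\times N$ integer array $x$. Put
\[
z_i=\sum_tx_{ti},\qquad y_i=\sum_t|x_{ti}|.
\]
Given $\alpha\ge1$, $\eta\in(0,1)$ and a positive integer $H$, call $x$ \emph{light} if
\[
\sum_i|z_i|^p+\frac1\alpha\sum_iy_i^p\le\eta H^p .
\]
Call $x$ \emph{heavy} if it is obtained from a light array by replacing a zero column with a
non-negative column of sum $H$.

\begin{theorem}\label{thm:gap}
Fix $\eta\in(0,1)$. For all $\alpha\ge1$, $s\ge2$ and integers $1\le h\le s/2$, there are
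$N\le s^p\alpha^{p/(p-2)}-1$ and $H\le s\alpha^{1/(p-2)}$ such that distinguishing light from heavy
arrays with entries in $[-H,H]$ requires $\Omega(s^{p-1}\alpha^{1-(2/p)^h}/h^{p+2})$ bits. The implied
constant depends only on $p$ and $\eta$.
\end{theorem}

Here is the idea. The servers are arranged in pairs on $h$ tiers. The bottom pair plays the
gap-$\ell_\infty$ problem: its two entries cancel up to an error of $1$. A short protocol cannot tell
whether this pair holds $(0,0)$ or $(\sigma_1,-\sigma_1)$ in a typical column, for a large $\sigma_1$.
The second pair plays the same game in steps of $\sigma_1$. Its errors would be too large for a light
array, so we let the bottom pair cancel them. The protocol cannot exploit these corrections, since it
is insensitive to them. Each further tier repeats this at a larger scale.

\paragraph{The scales.}
Let $\rho=\alpha^{(2/p)^h}$ and $e^*=\lceil\log(\alpha/\rho)/(p-2)\rceil$. Define
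\[
e_h=0,\qquad e_{j-1}=\min\big\{e^*,\lceil(pe_j+\log\rho)/2\rceil\big\},\qquad u_j=2^{e_j}.
\]
Then $e_{j-1}\ge e_j$. Moreover $e_0=e^*$. Otherwise the cap is never reached, and the integer $e_0$ is
at least $\frac12\log\rho\sum_{j<h}(p/2)^j=\log(\alpha/\rho)/(p-2)$, a contradiction. Hence
\begin{equation}\label{scales}
u_{j-1}^2\le4\rho\,u_j^p,\qquad u_0^{p-2}\ge\alpha/\rho,\qquad u_0\le2\alpha^{1/(p-2)}.
\end{equation}
Put $\sigma_j=u_0/u_j$ and $m_j=\sigma_j/\sigma_{j-1}$. These are positive integers, $\sigma_0=1$, and
$m_jm_{j+1}\cdots m_h=u_{j-1}$. Let $G$ be the largest power of two with $2hG\le s$. With
$c=\eta/(100(1+2^{p+2}))$, set
\[
H=G\sigma_h,\qquad K=\frac{c\,\alpha}{\rho h},\qquad N_j=KG^pu_{j-1}^2,\qquad
N=\Big\lceil2\sum_{j=1}^hN_j\Big\rceil .
\]
By (\ref{scales}), $H\le s\alpha^{1/(p-2)}$ and
$N\le1+8c(s/2)^p\alpha^{p/(p-2)}\le s^p\alpha^{p/(p-2)}-1$.

\paragraph{The input distribution.}
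Name $2hG$ of the servers $(g,j,\pm)$, with \emph{group} $g\in[G]$ and \emph{tier} $j\in[h]$. Any
other servers hold zero. The columns receive independent labels $\omega_1,\ldots,\omega_N$. For each
$g$ and $j$, with probability $N_j/(GN)$ the label is $(g,j,r,b)$, where $r\in[m_j]$ and
$b=(b_+,b_-)\in\{0,1\}^2$ are uniform. We call $j$ the \emph{level} of this label. In the
corresponding column,
\begin{itemize}
\item server $(g,j,\pm)$ holds $\pm(r-b_\pm)\sigma_{j-1}$;
\item if $j\ge2$, server $(g,j-1,\pm)$ holds $\pm b_\pm\sigma_{j-1}$;
\item all other servers hold zero.
\end{itemize}
With the remaining probability, which is at least $1/2$, the label is $\emptyset$ and the column is zero.

\begin{claim}\label{cl:light}
The random array is light with probability at least $0.99$.
\end{claim}

\begin{proof}
Columns of level $1$ have $|z_i|\le1$, and all others have $z_i=0$. Columns of level $j$ have
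$y_i\le2\sigma_j$. By (\ref{scales}),
\[
\E\sum_i|z_i|^p\le KG^pu_0^2\le cH^p,\qquad
\E\sum_iy_i^p\le2^pKH^p\sum_j\frac{u_{j-1}^2}{u_j^p}\le2^{p+2}c\,\alpha H^p .
\]
Now apply Markov's inequality.
\end{proof}

\paragraph{The views.}
Let $S_j$ be the set of servers of tier at most $j$, in all groups. For $j\in[h]$ define the
\emph{view} $V_j(\omega)$ of a label as follows.
\begin{itemize}
\item If $\omega=(g,j',r,b)$ with $j'\le j$, the view is the triple $(g,j',r)$.
\item Otherwise, the view is the vector of entries that $\omega$ gives to $S_j$.
\end{itemize}
Views of the two kinds are regarded as different. We need two independence properties.
\begin{enumerate}
\item[(I1)] Let $j<h$. Given $V_j(\omega)$, the entries of $S_j$ are independent of the pair formed by
$V_{j+1}(\omega)$ and the entries outside $S_j$. Indeed, a view of the first kind determines this pair,
and a view of the second kind determines the entries of $S_j$.
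\item[(I2)] Call the set of servers with a given group and sign a \emph{team}. Given $V_h(\omega)$,
the entries of the $2G$ teams are independent. Indeed, only $b_+$ and $b_-$ can remain random, and they
affect different teams.
\end{enumerate}

Fix a protocol for the gap problem that uses $C$ bits. Let $\Pi$ be its transcript, including the public
coins. There are finitely many inputs, so we may assume that $\Pi$ takes finitely many values. The
rectangle property states that
\begin{equation}\label{rect}
\prob(\Pi=\pi\mid x)=\prod_t\varphi_t(\pi,x_t)
\end{equation}
for some non-negative functions $\varphi_t$, where $x_t$ is the row of server $t$.

Let ${\bf V}_j=(V_j(\omega_1),\ldots,V_j(\omega_N))$. The labels are independent given ${\bf V}_j$.
Measuring information in nats, we get
\[
\sum_iI(\omega_i;\Pi\mid{\bf V}_j)\le I(\omega_1,\ldots,\omega_N;\Pi\mid{\bf V}_j)\le C .
\]
We can therefore fix a column $i$ with
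\begin{equation}\label{info}
\sum_{j=1}^hI(\omega_i;\Pi\mid{\bf V}_j)\le hC/N .
\end{equation}

Let ${\bf V}_j^-$ be ${\bf V}_j$ without its $i$-th entry. Suppose that column $i$ is set to an arbitrary
column $Y$, while the other columns remain random. Let $\psi_j(Y)$ be the entrywise square root of the
resulting distribution of $({\bf V}_j^-,\Pi)$. It is a unit vector, and $\|\cdot\|$ denotes the Euclidean
norm. We write $\psi_j(\omega)$ when $Y$ is the column of the label $\omega$.

\begin{claim}\label{cl:zeta}
There are numbers $\zeta(\omega)\ge0$ with $\E\,\zeta(\omega)^2\le hC/N$ such that for every $j$,
\[
V_j(\omega)=V_j(\omega')\quad\Longrightarrow\quad
\|\psi_j(\omega)-\psi_j(\omega')\|\le\zeta(\omega)+\zeta(\omega').
\]
\end{claim}

\begin{proof}
Let $\mu_{j,v}$ be the square root of the distribution of $({\bf V}_j^-,\Pi)$ given $V_j(\omega_i)=v$. Put
$\zeta_j(\omega)=\|\psi_j(\omega)-\mu_{j,V_j(\omega)}\|$. As ${\bf V}_j^-$ is independent of $\omega_i$,
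\[
I(\omega_i;\Pi\mid{\bf V}_j)=I\big(\omega_i;({\bf V}_j^-,\Pi)\mid V_j(\omega_i)\big)\ge\E\,\zeta_j(\omega)^2,
\]
where we used ${\rm KL}(P\,\|\,P')\ge\|\sqrt P-\sqrt{P'}\|^2$. Take $\zeta^2=\sum_j\zeta_j^2$, and apply
(\ref{info}) and the triangle inequality.
\end{proof}

The next claim links consecutive views. Suppose that the protocol barely notices a change made by
$S_j$ while the other servers hold zero, and barely notices a change made by the others while $S_j$
holds zero. Then the first change remains hard to notice after the second has been made, even under
the next view.

\begin{claim}\label{cl:transfer}
Let $1\le j<h$. If the column $U$ is supported on $S_j$ and the column $Y$ is supported outside $S_j$, then
\[
\|\psi_{j+1}(Y+U)-\psi_{j+1}(Y)\|\le\|\psi_j(U)-\psi_j(0)\|+2\|\psi_j(Y)-\psi_j(0)\| .
\]
\end{claim}

\begin{proof}
Set column $i$ to $U'+Y'$, where $U'\in\{0,U\}$ and $Y'\in\{0,Y\}$. By (\ref{rect}), (I1) and the
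independence of the columns,
\begin{equation}\label{factor}
\prob({\bf V}_j^-=v,\ {\bf V}_{j+1}^-=v',\ \Pi=\pi)=\prob(v,v')\,\Phi(v,\pi,U')\,\Psi(v,v',\pi,Y').
\end{equation}
Here $\Phi$ is the expectation of $\prod_{t\in S_j}\varphi_t$ given $v$, and $\Psi$ is the expectation of
$\prod_{t\notin S_j}\varphi_t$ given $(v,v')$.

Summing over $v'$ shows that each coordinate of $\psi_j(U'+Y')$ is a function of $U'$ times a function of
$Y'$. Hence $\langle\psi_j(Y+U),\psi_j(0)\rangle=\langle\psi_j(Y),\psi_j(U)\rangle$. This is the
cut-and-paste identity of \cite{BJKS04}, and it gives
\begin{align*}
\|\psi_j(Y+U)-\psi_j(Y)\|&\le\|\psi_j(Y+U)-\psi_j(0)\|+\|\psi_j(0)-\psi_j(Y)\|\\
&=\|\psi_j(Y)-\psi_j(U)\|+\|\psi_j(0)-\psi_j(Y)\|\\
&\le\|\psi_j(U)-\psi_j(0)\|+2\|\psi_j(Y)-\psi_j(0)\| .
\end{align*}

By (\ref{factor}), the conditional distribution of $v'$ given $(v,\pi)$ is proportional to
$\prob(v,v')\Psi(v,v',\pi,Y')$, which does not involve $U'$. So the same random map takes
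$({\bf V}_j^-,\Pi)$ to $({\bf V}_{j+1}^-,\Pi)$ whether column $i$ is $Y$ or $Y+U$. A random map cannot
increase the Hellinger distance, and the claim follows.
\end{proof}

Let $U_{g,j}$ be the column in which server $(g,j,\pm)$ holds $\pm\sigma_j$ and all other servers hold
zero. Let $\delta_{g,j}=\|\psi_j(U_{g,j})-\psi_j(0)\|$. Set $U_{g,0}=0$ and $\delta_{g,0}=0$.

\begin{claim}\label{cl:ladder}
$\sum_{g=1}^G\delta_{g,h}^2\le288\,h^2C/(KG^{p-1})$.
\end{claim}

\begin{proof}
Fix $g$ and $j$. For $0\le r\le m_j$, let $Y_r$ be the column in which server $(g,j,\pm)$ holds
$\pm r\sigma_{j-1}$ and the others hold zero. Thus $Y_0=0$ and $Y_{m_j}=U_{g,j}$. The column $Y_r$ belongs
to the label $\ell_r=(g,j,r,00)$ if $r\ge1$, and to $\ell_0=\emptyset$ if $r=0$. For $r\ge1$, the label
$\ell'_r=(g,j,r,11)$ has the column $Y_{r-1}+U_{g,j-1}$.

We go from $Y_{r-1}$ to $Y_r$ in two moves. For the first,
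\[
\|\psi_j(Y_{r-1}+U_{g,j-1})-\psi_j(Y_{r-1})\|\le\delta_{g,j-1}+2\zeta(\ell_{r-1})+2\zeta(\emptyset).
\]
If $j=1$ the left side is zero. If $j\ge2$ this follows from Claims \ref{cl:transfer} and \ref{cl:zeta},
because $V_{j-1}(\ell_{r-1})=V_{j-1}(\emptyset)$. For the second move, $V_j(\ell'_r)=V_j(\ell_r)$, so
\[
\|\psi_j(Y_r)-\psi_j(Y_{r-1}+U_{g,j-1})\|\le\zeta(\ell_r)+\zeta(\ell'_r).
\]
Let $\bar\zeta_{g,j}$ be the root mean square of $\zeta(g,j,r,b)$ over the $4m_j$ choices of $(r,b)$.
Summing both moves over $r$ gives
\[
\delta_{g,j}\le m_j\delta_{g,j-1}+4m_j\zeta(\emptyset)+3\sum_{r,b}\zeta(g,j,r,b)
\le m_j\big(\delta_{g,j-1}+12\zeta(\emptyset)+12\bar\zeta_{g,j}\big).
\]
Since $m_j\cdots m_h=u_{j-1}$, it follows that
$\delta_{g,h}\le12\sum_ju_{j-1}(\zeta(\emptyset)+\bar\zeta_{g,j})$.

A label has group $g$ and level $j$ with probability $q_j=KG^{p-1}u_{j-1}^2/N$, and
$\sum_{g,j}q_j\le1/2\le\prob(\emptyset)$. By Cauchy--Schwarz,
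\[
\sum_g\delta_{g,h}^2\le288h\sum_{g,j}u_{j-1}^2\big(\zeta(\emptyset)^2+\bar\zeta_{g,j}^2\big)
=\frac{288hN}{KG^{p-1}}\sum_{g,j}q_j\big(\zeta(\emptyset)^2+\bar\zeta_{g,j}^2\big)
\le\frac{288hN}{KG^{p-1}}\,\E\,\zeta^2 .
\]
Claim \ref{cl:zeta} completes the proof.
\end{proof}

It remains to remove the negative entries and to combine the groups. These two steps are the Pythagorean
lemma of \cite{BJKS04} and an inequality of Jayram \cite{Jay09}; we include their proofs. Let $Z_g$ be the
column in which server $(g,h,+)$ holds $\sigma_h$ and all others hold zero. Let $Z=\sum_gZ_g$ and
$\psi=\psi_h$.

\begin{claim}\label{cl:groups}
$\|\psi(Z)-\psi(0)\|^2\le8\sum_g\delta_{g,h}^2$.
\end{claim}

\begin{proof}
By (\ref{rect}) and (I2), each coordinate of $\psi(Y)$ is a product of non-negative factors, one for each
team, and each factor depends only on that team's part of $Y$. In particular, a coordinate of
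$\psi(0)$, $\psi(Z_g)$, $\psi(U_{g,h}-Z_g)$ and $\psi(U_{g,h})$ has the form $f_0f'_0$, $f_1f'_0$, $f_0f'_1$
and $f_1f'_1$, respectively. Since $f_0f_1({f'_0}^2+{f'_1}^2)\ge2f_0f_1f'_0f'_1$,
\[
\langle\psi(0),\psi(Z_g)\rangle+\langle\psi(U_{g,h}-Z_g),\psi(U_{g,h})\rangle
\ge2\langle\psi(0),\psi(U_{g,h})\rangle .
\]
The second inner product is at most $1$, so $\|\psi(Z_g)-\psi(0)\|^2\le2\delta_{g,h}^2$.

For $J\subseteq[G]$ put $\psi_J=\psi(\sum_{g\in J}Z_g)$ and $d(J)=\|\psi_J-\psi(0)\|^2$. For disjoint $J$
and $J'$, the product form gives $d(J\cup J')=\|\psi_J-\psi_{J'}\|^2$. If $J_1,\ldots,J_r$ partition $[G]$
and $r$ is even, then
\[
\sum_{a<b}d(J_a\cup J_b)=\sum_{a<b}\|\psi_{J_a}-\psi_{J_b}\|^2\le r\sum_ad(J_a).
\]
A uniformly random perfect matching of $[r]$ contains each pair with probability $1/(r-1)$. So the parts
can be merged in pairs while multiplying $\sum_ad(J_a)$ by at most $r/(r-1)$. Start from the singletons and
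merge $\log G$ times. As $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, we obtain $d([G])\le4\sum_gd(\{g\})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Setting a column to zero preserves lightness. By Claim \ref{cl:light}, the array is light with probability
at least $0.99$ when column $i$ is $0$, and heavy with probability at least $0.99$ when column $i$ is $Z$.
The protocol answers ``heavy'' with probability at most $0.34$ in the first case and at least $0.66$ in the
second. Total variation distance is at most the distance between square roots, so
$\|\psi(Z)-\psi(0)\|\ge0.32$. Claims \ref{cl:ladder} and \ref{cl:groups} now give
$C=\Omega(KG^{p-1}/h^2)$. Finally, $K=c\,\alpha^{1-(2/p)^h}/h$ and $G\ge s/(4h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Theorem \ref{thm:gap} with $\eta=1/2$. Append a column in which one server holds $H$, and pad with
zero columns up to length $n$. A light array gives $H^p\le F\le\frac32H^p$ and $B\le(1+\alpha/2)H^p$. A heavy
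array gives $F\ge2H^p$ and $B\le(2+\alpha/2)H^p$. Since $\alpha\ge2$, both inputs satisfy (\ref{cancel}), and
relative error $1/10$ separates them.

For the last assertion take $h=\max\{1,\lceil\log_{p/2}\log\alpha\rceil\}$, for which
$\alpha^{(2/p)^h}\le2$.
\end{proof}

\section{Higher Order Correlations}

For a multiset $W$ of vectors, let $T(W)=\sum_{v\in W}v^{\otimes k}$. Server $t$ can compute $T^t=T(W_t)$
on its own, and $M_{k,p}=F_p(T)$ for $T=\sum_tT^t$. Until the proof of Corollary \ref{cor}, $k$ is even.
Write $p=2l+\theta$, where $l\ge1$ is an integer and $0<\theta\le2$. Then $\beta=\min\{\theta,2-\theta\}$.

\subsection{Upper bound for correlations}

\begin{lemma}\label{lem:majorant}
If the data has degree at most $\Delta$, then $\sum_tF_p(T^t)\le\Delta^{k\beta(2-\beta)/(4p)}F_p(T)$.
\end{lemma}

\begin{proof}
Arrange the entries of $T^t$ in the positive semidefinite matrix
$A^t=\sum_{v\in W_t}v^{\otimes k/2}(v^{\otimes k/2})^\top$, indexed by $I,J\in[n]^{k/2}$. Let $A=\sum_tA^t$
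and $F=F_p(A)$. Each row of $A$ has at most $\Delta^{k/2}$ non-zero entries. We may delete the indices with
$A_{II}=0$, since their rows vanish in every $A^t$. Put $w_{IJ}=\sqrt{A_{II}A_{JJ}}$ and
\[
G_q(Y)=\sum_{I,J}|Y_{IJ}|^q\,w_{IJ}^{\,p-q}.
\]

Let $q$ be a positive even integer. Then $G_q(Y)=u^\top Y^{\circ q}u$, where $Y^{\circ q}$ is the entrywise
power and $u_I=A_{II}^{(p-q)/2}$. The matrix $A^{\circ q}-\sum_t(A^t)^{\circ q}$ is a sum of entrywise
products of positive semidefinite matrices. It is positive semidefinite by the Schur product theorem, so
$\sum_tG_q(A^t)\le G_q(A)$. H\"older's inequality over the triples $(t,I,J)$ now gives
\[
\sum_tF_p(A^t)\le G_{2l}(A)^{1-\theta/2}\,G_{2l+2}(A)^{\theta/2}.
\]

Since $|A_{IJ}|\le w_{IJ}$, we have $G_{2l+2}(A)\le F$. Also
\[
\sum_{A_{IJ}\ne0}w_{IJ}^p\le\sum_{A_{IJ}\ne0}\frac{A_{II}^p+A_{JJ}^p}2\le\Delta^{k/2}F .
\]
A second application of H\"older's inequality yields $G_{2l}(A)\le F^{2l/p}(\Delta^{k/2}F)^{\theta/p}$.
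Altogether $\sum_tF_p(A^t)\le\Delta^{k\theta(2-\theta)/(4p)}F$, and $\theta(2-\theta)=\beta(2-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}(a)]
Regard the $T^t$ as vectors of length $n^k$. Apply Theorem \ref{thm:upper} with the cancellation bound of
Lemma \ref{lem:majorant}.
\end{proof}

\subsection{Lower bound for correlations}

For even $k$, no data set has the negative of a non-zero tensor $T(W)$ as its tensor. To simulate signs, we
use two data sets whose tensors have a difference much larger than their sum.

\begin{lemma}\label{lem:gadget}
There is a constant $c_0\in(0,1]$ with the following property. For every $\Delta\ge2$ there are multisets
$W_+,W_-$ of vectors in $\mathbb Z^\Delta$, with sizes and entries bounded by $\Delta^{O(1)}$, such that
$D=T(W_+)+T(W_-)$ and $X=T(W_+)-T(W_-)$ satisfy
\[
F_p(X)\ge c_0\,\Delta^{k\beta/(4p)}F_p(D)>0 .
\]
\end{lemma}

\begin{proof}
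Let $m=\lfloor\Delta/2\rfloor$ and $q=\min\{p,2l+1\}$. By Bertrand's postulate there is a prime
$Q>\max\{k,2l\}$ with $Q^q=\Theta(m^{k/2})$. Let $e(y)=\exp(2\pi\sqrt{-1}\,y/Q)$, and let $\chi$ be the
quadratic character of $\mathbb F_Q$, with $\chi(0)=0$. Let $\mathcal P$ be the space of polynomials over
$\mathbb F_Q$ of degree at most $2l$. For $P\in\mathcal P$ put
\[
\hat D(P)=\sum_{\lambda\ne0}\sum_{x\in\mathbb F_Q}e(\lambda P(x)),\qquad
\hat X(P)=\sum_{\lambda\ne0}\sum_{x\in\mathbb F_Q}\chi(\lambda)e(\lambda P(x)).
\]
We have $\hat D(P)=Q(|\{x:P(x)=0\}|-1)$. So $|\hat D(0)|\le Q^2$, and $|\hat D(P)|\le2lQ$ for $P\ne0$. The
quadratic Gauss sum gives $|\hat X(P)|=\sqrt Q\,|\sum_x\chi(P(x))|$. This is at least $\sqrt Q\,(Q-l)$ for
each of the $(Q^{l+1}-1)/2$ squares of non-zero polynomials of degree at most $l$. For uniform
$P\in\mathcal P$, therefore,
\begin{equation}\label{moments}
\E|\hat D(P)|^p=O(Q^{2p-q}),\qquad\E|\hat X(P)|^p=\Omega(Q^{3p/2-l}).
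\end{equation}

We first construct complex vectors. Choose $P_1,\ldots,P_m\in\mathcal P$ independently and uniformly. For
each $\lambda\ne0$ and $x\in\mathbb F_Q$, form the vector with the $2m$ coordinates $e(\pm\lambda P_j(x))$.
Place it in $W_+$ if $\chi(\lambda)=1$, and in $W_-$ otherwise. The entries of $D$ and $X$ at a $k$-tuple of
coordinates are $\hat D(P)$ and $\hat X(P)$, where $P=\pm P_{j_1}\pm\cdots\pm P_{j_k}$.

For $O(m^{k/2})$ tuples, the terms of this sum cancel in pairs. For every other tuple, including the $m^k$
tuples with all signs positive, some $P_j$ has a non-zero coefficient of absolute value at most $k<Q$, so $P$
is uniform. By (\ref{moments}) and the choice of $Q$,
\[
\E F_p(D)=O(m^{k/2}Q^{2p}+m^kQ^{2p-q})=O(m^kQ^{2p-q}),\qquad\E F_p(X)=\Omega(m^kQ^{3p/2-l}).
\]
A cancelling tuple shows that $F_p(D)\ge1$ always. Since $q-l-p/2=\beta/2$ and $q\le p$, some choice of the
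$P_j$ has
\[
F_p(X)/F_p(D)=\Omega(Q^{\beta/2})=\Omega(\Delta^{k\beta/(4p)}).
\]

Now replace each pair of conjugate coordinates by the real and imaginary parts of the first. On tensors this
is a block diagonal linear map with one fixed invertible block of size $2^k$. It changes $F_p(D)$ and
$F_p(X)$ by constant factors, so both remain $\Omega(1)$. Rounding the coordinates to multiples of $1/M$
changes $\|D\|_p$ and $\|X\|_p$ by $O(Q^2\Delta^k/M)$. For a suitable integer $M=\Delta^{O(1)}$ this is less
than half of each norm. Finally, multiply the vectors by $M$, and add a zero coordinate if $\Delta$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}(b)]
Take $W_\pm$, $D$ and $X$ from Lemma \ref{lem:gadget}. By the triangle inequality, after exchanging $W_+$
and $W_-$ if necessary, $F_p(2T(W_+))\ge F_p(X)$. We reduce from Theorem \ref{thm:gap} with
$\alpha=\Delta^{k\beta/(4p)}$ and $\eta=c_02^{-p}$.

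Reserve $N$ disjoint blocks of $\Delta$ data columns. This is possible because
$N\Delta\le s^p\Delta^{1+k\beta/(4(p-2))}\le n$. On block $i$, server $t$ places $x_{ti}$ copies of $W_+$ if
$x_{ti}\ge0$, and $|x_{ti}|$ copies of $W_-$ otherwise. These vectors are zero outside the block. The data has
degree at most $\Delta$ and polynomial size, and constructing it takes no communication.

The tensor $2T$ is block diagonal, and its $i$-th block is $y_iD+z_iX$. If $x$ is light, then
\[
F_p(2T)\le2^{p-1}\Big(\sum_i|z_i|^p+\frac1{c_0\alpha}\sum_iy_i^p\Big)F_p(X)\le\tfrac12H^pF_p(X).
\]
If $x$ is heavy, one block equals $2H\,T(W_+)$, so $F_p(2T)\ge H^pF_p(X)$. An estimate of $M_{k,p}$ with
relative error $1/10$ separates the two cases.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) If $k$ and $p$ are even integers, use Theorem \ref{thm:corr}(a) with $\beta=0$. If $k$ is even and
$\beta>0$, use Theorem \ref{thm:corr}(b) with $h=1$ and the largest admissible $\Delta$, which is
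$n^{\Omega(1)}$. If $k$ is odd, copies of the standard basis vectors and their negatives make $T^t$ an
arbitrary signed diagonal tensor. Theorem \ref{thm:lower} then applies with $h=1$ and $\alpha=n^{\Omega(1)}$.

(b) Here $\beta=1$. By Lemma \ref{lem:majorant} the cancellation is at most $\alpha=\Delta^{k/(4p)}$, so both
upper bounds follow from Theorem \ref{thm:upper}. The lower bounds follow from Theorem \ref{thm:corr}(b). For
$s=2$ take $h=1$. For $s\ge C_0\log\log\Delta$ take the least $h\ge1$ with $\alpha^{(2/p)^h}\le2$.
\end{proof}

\end{document}
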